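# Exact LMI Conditions for Robust and Gain-Scheduling $\mathcal H_2$ Control of LFT Systems with Recoverable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust $\mathcal H_2$ synthesis, in Paganini's set-based sense, for discrete-time linear fractional transformation (LFT) systems with structured, causal, linear time-varying uncertainty. The plant is assumed stabilizable in the scaled small-gain sense. When the past noise is measured, or can be recovered from the state, we obtain linear matrix inequalities (LMIs) of plant size that are necessary and sufficient. A dynamic controller of plant order meets the certified level. No uniformly finite-gain controller improves on the optimal LMI value, even if it is nonlinear and knows the past noise and the past uncertainty.

Deleting one LMI gives the exact gain-scheduling condition for state feedback. It is also exact for strictly causal output feedback when the plant has a stable innovation form.

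When the noise cannot be recovered, state feedback still meets the LMI level up to a factor logarithmic in a time constant of the design. This order is sharp for linear time-invariant feedback. Two first-order families show that, without recoverability, no fixed finite LMI and no controller of bounded order stays within a constant factor of the best linear design.

## 1. Introduction

For structured time-varying uncertainty, $\mathcal H_\infty$ state-feedback and LFT gain-scheduling synthesis reduce without loss to LMIs whose size is set by the plant [11, 12]. A corresponding theory for white-noise performance has been sought since the early 1990s.

Zhou, Glover, Bodenheimer and Doyle [5] considered white noise together with an adversarial input that depends on it either causally or noncausally. Their synthesis results, like Stoorvogel's [6], treat the causal case, for which one Lyapunov matrix suffices. Paganini [2–4] described white noise by sets of signals. The resulting robust $\mathcal H_2$ norm corresponds to the noncausal case and can exceed the stochastic one [16]. It has an exact analysis test, in which two Lyapunov matrices $P_-<P_+$ satisfy the same inequality and the cost is determined by $P_+-P_-$.

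The second matrix obstructs synthesis, because a single gain multiplies both. D'Andrea [7] and Scherer [8] obtain convex conditions by imposing finitely many autocorrelation constraints, so their LMIs grow with the number of lags. Wu [1] keeps the size fixed by linking $P_-$ and $P_+$ through a common slack variable, as in [13]. Those conditions are only sufficient, and Section 5.1 shows that their loss is unbounded.

A similar division appears in Wasserstein robust control. Constraints on the marginal laws lead to exact LMIs [10], whereas constraints on whole trajectories lead to irrational controllers [9]. To our knowledge, no exact finite synthesis condition for Paganini's norm has been given.

This paper shows that the two Lyapunov matrices need not be linked at all. Giving each its own gain looks like a relaxation, but a dynamic controller realizes it. Under a scaled small-gain stabilizability assumption, we prove the following.

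1. **Robust control (Theorem 1).** The decoupled LMIs give the optimum over all uniformly finite-gain controllers that know the state, the past noise and the past uncertainty. If the noise and the uncertainty enter along independent subspaces, a state feedback of plant order meets every feasible level.
2. **Arbitrary input directions (Theorem 2).** Without that independence, state feedback meets the level within a factor $2(1+\ln\kappa)$. Here $\kappa$ measures the time constant of the controller's noise filter.
3. **Gain scheduling (Theorem 3).** With one LMI removed, the conditions are exact for scheduled state feedback, and for strictly causal output feedback of plants in stable innovation form. One copy of the uncertainty is as useful as complete real-time knowledge of it.
4. **Limits (Theorem 4).** The recoverability hypotheses in items 1 and 3 cannot be dropped for linear controllers. Without them, the optimal cost of a first-order plant need not be comparable to any semialgebraic function of its data.

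The proofs use several known ideas: gain elimination [11, 12], Gaussian processes built from moment matrices (see, e.g., [10]), and time-varying perturbations that store energy and release it later [14, 15]. The new steps are a construction that merges two certificates into one controller, and a random pair of noise and uncertainty that defeats every controller in the class. Item 4 concerns optimal values, unlike the obstructions for solution sets in [20].

**Notations.** We write $|x|_P^2=x^*Px$ and $\operatorname{Re}M=(M+M^*)/2$. Signals are real and indexed by $k\ge0$. The symbol $x^+$ stands for $x_{k+1}$, and $\|\cdot\|$ is the $\ell_2$ norm or an induced norm. The sign $\int$ denotes the mean over the unit circle, and $\langle d,Yd\rangle=\int d(e^{j\omega})^*Y(\omega)d(e^{j\omega})$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

Section 2 sets up the problem. Sections 3 and 4 treat robust and gain-scheduling synthesis. Section 5 contains the examples, and Section 6 concludes.

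## 2. Robust $\mathcal H_2$ Performance Analysis

As in [1], the plant is

$$
\begin{bmatrix}x^+\\ q\\ e\\ y\end{bmatrix}=
\begin{bmatrix}A&B_0&B_1&B_2\\ C_0&D_{00}&0&D_{02}\\ C_1&D_{10}&0&D_{12}\\ C_2&D_{20}&D_{21}&0\end{bmatrix}
\begin{bmatrix}x\\ p\\ d\\ u\end{bmatrix},\qquad p=\Delta q,\qquad x_0=0, \tag{1}
$$

with $x_k\in\mathbf R^n$ and $d_k\in\mathbf R^{n_d}$. Put

$$
\mathcal A=\begin{bmatrix}A\\ C_0\\ C_1\end{bmatrix},\qquad
\mathcal B_0=\begin{bmatrix}B_0\\ D_{00}\\ D_{10}\end{bmatrix},\qquad
\mathcal B_2=\begin{bmatrix}B_2\\ D_{02}\\ D_{12}\end{bmatrix}.
$$

The set $\boldsymbol\Delta$ consists of the operators $\operatorname{diag}\{\delta_1I_{m_1},\dots,\delta_sI_{m_s},\Delta_{s+1},\dots,\Delta_{s+f}\}$ whose blocks are causal linear contractions on $\ell_2$. By *row $k$* of $\Delta$ we mean the coefficients that express $p_k$ in terms of $q_0,\dots,q_k$.

The scaling set $\mathcal D$ consists of the positive definite block-diagonal matrices that are arbitrary on the repeated blocks and scalar on the full blocks. For $X\in\mathcal D$, define

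$$
\Psi=|q|^2_{X^{-1}}+|e|^2-|p|^2_{X^{-1}}.
$$

Since $\Delta$ is a causal contraction that commutes with $X^{-1/2}$,

$$
\sum_{k\le N}|e_k|^2\le\sum_{k\le N}\Psi_k\qquad\text{for all }N. \tag{2}
$$

Let $\mathcal W_\eta$ be the set of nonzero $d\in\ell_2$ for which every entry of

$$
\frac1{\|d\|^2}\int_0^t d(e^{j\omega})d(e^{j\omega})^*\frac{d\omega}{2\pi}-\frac{t}{2\pi n_d}I
$$

has modulus less than $\eta$ for all $t\in[0,2\pi]$. The robust $\mathcal H_2$ norm under a controller $K$ is

$$
\mathcal J(K)=\sqrt{n_d}\;\sup_{\Delta\in\boldsymbol\Delta}\ \lim_{\eta\to0}\ \sup_{d\in\mathcal W_\eta}\frac{\|e\|}{\|d\|}.
$$

For linear controllers this is the norm used in [1, 3]. We need two basic facts [2, 3].

**(W1)** If $Y$ is continuous, then $n_d\langle d,Yd\rangle/\|d\|^2\to\int\operatorname{tr}Y$ as $\eta\to0$, uniformly over $d\in\mathcal W_\eta$.

**(W2)** A string of $N$ independent $\mathcal N(0,I)$ vectors, extended by zero, belongs to $\mathcal W_\eta$ with probability tending to one as $N\to\infty$.

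The first follows by approximating $Y$ with step functions. For the second, the sample autocorrelations converge almost surely. The normalized spectral measures therefore converge weakly to a limit without atoms, and their distribution functions converge uniformly.

We use two classes of controllers.

- In $\mathcal K_R$, the input $u_k$ is any Borel function of $x_0,\dots,x_k$ and of $d$, $p$ and the rows of $\Delta$ up to time $k-1$.
- In $\mathcal K_S$, it may also depend on $p_k$ and on row $k$.

A controller is *admissible* if the loop equations always have a unique solution and $\|(x,u,p)\|\le c\|d\|$, with $c$ independent of $d$ and $\Delta$.

Our controllers will contain a state $x_d$ that is driven by the noise alone.

**Lemma 1.** *Suppose that the closed-loop state is $(x_p,x_d)$, that $x_d^+=A_dx_d+B_1d$, and that $(x_p^+,q,e)$ is a linear function of $(x_p,x_d,p)$. Suppose also that $P>0$, $H>0$, $X\in\mathcal D$ and $\epsilon_0>0$ satisfy*

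$$
|x_p^+|^2_{P^{-1}}-|x_p|^2_{P^{-1}}+\Psi+\epsilon_0|(x_p,x_d,p)|^2\le|x_d|_H^2-|A_dx_d|_H^2 \tag{3}
$$

*for all $(x_p,x_d,p)$. Then the loop is well posed, and for every $\Delta\in\boldsymbol\Delta$,*

$$
\|e\|^2+\epsilon_0\|(x_p,x_d,p)\|^2\le\langle d,Yd\rangle,
$$

*where*

$$
Y=\operatorname{Re}\Sigma,\qquad \Sigma(z)=B_1^TH(zI+A_d)(zI-A_d)^{-1}B_1. \tag{4}
$$

*In particular, $\mathcal J^2\le\operatorname{tr}(B_1^THB_1)$.*

*Proof:* Setting $x_p=x_d=0$ shows that the feedthrough from $p$ to $q$ is a strict contraction in the $X^{-1}$ norm. This gives well-posedness. Setting $x_p=0$ and $p=0$ gives $A_d^THA_d<H$.

If $|z|=1$ and $(zI-A_d)x_d=B_1d$, then

$$
d^*Yd=\operatorname{Re}\,(zx_d-A_dx_d)^*H(zx_d+A_dx_d)=|x_d|_H^2-|A_dx_d|_H^2. \tag{5}
$$

Sum (3) over time, and apply (2), (5) and Parseval's identity. Finally, $\int Y=\Sigma(\infty)=B_1^THB_1$, so (W1) gives the bound on $\mathcal J$. *Q.E.D.*

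With $d=0$, inequality (3) is a scaled small-gain certificate. It therefore also gives robust internal stability.

## 3. Robust $\mathcal H_2$ State-Feedback Control

Let the columns of $\mathcal N$ form a basis of $\ker\mathcal B_2^T$, and put

$$
\Lambda(P,X)=\operatorname{diag}\{P,X,I\}-\mathcal B_0X\mathcal B_0^T.
$$

The unknowns are $P_->0$, $P_+>0$, $Q>0$ and $X\in\mathcal D$. The synthesis LMIs are

$$
\mathcal N^T\big[\Lambda(P_\pm,X)-\mathcal AP_\pm\mathcal A^T\big]\mathcal N>0, \tag{6}
$$

$$
\Lambda(P_-,X)>0, \tag{7}
$$

$$
\begin{bmatrix}Q&B_1^T\\ B_1&P_+-P_-\end{bmatrix}>0,\qquad \operatorname{tr}Q<\gamma^2. \tag{8}
$$

We assume:

**(A1)** The LMIs (6)–(8) are feasible for some $\gamma$.

This says only that some static gain passes the scaled small-gain test for robust stability. Given such a certificate $(P_-,X)$, one can scale it down to accommodate the output $e$ and then take $P_+$ close to $P_-$. Let $\gamma_R$ be the infimum of the feasible levels $\gamma$.

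We use the following explicit form of the elimination lemma.

**Lemma 2.** *Let $M>0$ and $R\ge0$. Suppose that $|\phi|_M^2>|U_1\phi|_R^2$ for all nonzero $\phi\in\ker U_2$. Then*

$$
\Gamma=-U_1M^{-1}U_2^T(U_2M^{-1}U_2^T)^\dagger
$$

*satisfies $|\phi|^2_M>|(U_1+\Gamma U_2)\phi|^2_R$ for all $\phi\neq0$.*

*Proof:* We have $U_1+\Gamma U_2=U_1\Pi$, where $\Pi$ is the $M$-orthogonal projection onto $\ker U_2$. If $\Pi\phi\ne0$, then $|U_1\Pi\phi|_R^2<|\Pi\phi|_M^2\le|\phi|_M^2$. Otherwise $U_1\Pi\phi=0$ and the claim is immediate. *Q.E.D.*

**Theorem 1.** *Assume (A1), and let $\gamma>0$.*

*(a) Every solution of (6)–(8) yields matrices $F$, $G$ and $A_d$ for which the controller*

$$
x_d^+=A_dx_d+B_1d,\qquad u=F(x-x_d)+Gx_d \tag{9}
$$

*is admissible and has $\mathcal J<\gamma$.*

*(b) If $\operatorname{range}B_0\cap\operatorname{range}B_1=\{0\}$, then (9) can be realized as a linear time-invariant (LTI) feedback of order $n$ that measures only $x$.*

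*(c) Conversely, if an admissible $K\in\mathcal K_R$ has $\mathcal J(K)<\gamma$, then (6)–(8) are feasible.*

*Proof:* For a vector $\phi=(\xi,\zeta,\psi)$, partitioned like $(x^+,q,e)$, write

$$
a=\mathcal A^T\phi,\qquad v=\mathcal B_0^T\phi,\qquad r=\mathcal B_2^T\phi.
$$

**Part (a).** Apply Lemma 2 with $M=\Lambda(P_-,X)$, $R=P_-$, $U_1=\mathcal A^T$ and $U_2=\mathcal B_2^T$. By (6) and (7), this gives $F$ such that

$$
\mathcal R(\phi):=|\xi|^2_{P_-}+|\zeta|_X^2+|\psi|^2-|a+F^Tr|^2_{P_-}-|v+F_0^Tr|_X^2 \tag{10}
$$

is positive definite, with $F_0=0$. We keep $F_0$ in the formulas for use in Section 4.

Put $E=P_+-P_->0$. Apply Lemma 2 again, now on pairs $(\phi,\xi_d)$, with

$$
|(\phi,\xi_d)|_M^2=\mathcal R(\phi)+|\xi_d|_E^2,\quad R=E,\quad U_1(\phi,\xi_d)=a,\quad U_2(\phi,\xi_d)=(r,\xi_d-\xi).
$$

On $\ker U_2$ we have $r=0$ and $\xi_d=\xi$. The hypothesis of the lemma therefore reads

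$$
\mathcal R(\phi)+|\xi|_E^2-|a|_E^2=\phi^T\big[\Lambda(P_+,X)-\mathcal AP_+\mathcal A^T\big]\phi>0,
$$

which is (6) for $P_+$. Writing $\Gamma=[\,G^T\ \ A_d^T\,]$, we obtain, for all $(\phi,\xi_d)\ne0$,

$$
|\xi|^2_{P_-}+|\xi_d|_E^2+|\zeta|_X^2+|\psi|^2>|a+F^Tr|^2_{P_-}+|a+G^Tr+A_d^T(\xi_d-\xi)|_E^2+|v+F_0^Tr|_X^2. \tag{11}
$$

Set $x_p=x-x_d$ and $u=Fx_p+Gx_d+F_0p$. The noise cancels from the equation for $x_p$:

$$
x_p^+=A(x_p+x_d)+B_0p+B_2u-A_dx_d.
$$

Consider the linear map $(x_p,x_d,p)\mapsto(x_p^+,A_dx_d,q,e)$. Its transpose sends $(\xi,\xi_d,\zeta,\psi)$ to the three vectors on the right of (11). The map itself is thus a strict contraction in the dual norms. This is (3) with $P=P_-$, $H=E^{-1}$ and some $\epsilon_0>0$.

Lemma 1 and (8) now give admissibility and

$$
\mathcal J^2\le\operatorname{tr}(B_1^TE^{-1}B_1)<\operatorname{tr}Q<\gamma^2.
$$

**Part (b).** Choose $\Pi$ with $\Pi B_0=0$ and $\Pi B_1=B_1$. The variable $x_c=x_d-\Pi x$ satisfies

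$$
x_c^+=A_d(x_c+\Pi x)-\Pi(Ax+B_2u),\qquad u=Fx+(G-F)(x_c+\Pi x).
$$

**Part (c).** We show that $\mathcal J(K)\ge\gamma_R$ for every admissible $K\in\mathcal K_R$.

*Step 1: a dual certificate.* Consider the minimization of $\operatorname{tr}Q$ subject to the matrix inequalities in (6)–(8). By (A1), Slater's condition holds, so the dual optimum is attained and equals $\gamma_R^2$.

Regard the optimal multipliers as the covariances of independent centered Gaussian vectors:

- $\phi^+,\phi^-\in\ker\mathcal B_2^T$ for (6);
- $\phi^0$ for (7);
- $(d,-\mu)$ for (8).

Put $\phi=\phi^++\phi^-+\phi^0$ and $\beta=\mathbb E\,\mu^TB_1d$. The Lagrangian is

$$
\begin{aligned}
\operatorname{tr}Q&-\sum_\pm\mathbb E\big(|\xi^\pm|^2_{P_\pm}-|a^\pm|^2_{P_\pm}\big)-\mathbb E|\xi^0|^2_{P_-}\\
&-\mathbb E\big(|\zeta|_X^2-|v|_X^2+|\psi|^2\big)-\mathbb E\big(|d|_Q^2+|\mu|^2_{P_+-P_-}\big)+2\beta.
\end{aligned}
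$$

It is at least $\gamma_R^2$ for all symmetric $Q$ and $P_+$, all $P_-\ge0$, and all $X$ in the closure of $\mathcal D$. Hence $\operatorname{cov}d=I$, and

$$
\operatorname{cov}a^+=\operatorname{cov}\xi^++\operatorname{cov}\mu,\qquad
\Omega:=\operatorname{cov}a^-+\operatorname{cov}\mu-\operatorname{cov}\xi^--\operatorname{cov}\xi^0\ge0, \tag{12}
$$

$$
\mathbb E|\zeta|_X^2\le\mathbb E|v|_X^2\quad(X\in\mathcal D),\qquad 2\beta-\mathbb E|\psi|^2\ge\gamma_R^2. \tag{13}
$$

*Step 2: the noise.* Start from independent vectors $a_0^\pm$ distributed as $a^\pm$. At time $k$, make the following draws in order, each with fresh randomness.

1. Draw $\phi_k^\pm$ from the law of $\phi^\pm$ conditioned on $\mathcal A^T\phi^\pm=a_k^\pm$.
2. Draw $\phi_k^0$ from the law of $\phi^0$.
3. Draw $\nu_k\sim\mathcal N(0,\Omega)$. Then draw $(a^-_{k+1},\mu_k,d_k)$ from the law of $(a^-,\mu,d)$ conditioned on $a^-+\mu=\xi_k^-+\xi_k^0+\nu_k$. Set $a^+_{k+1}=\xi_k^++\mu_k$.

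We claim that $a_k^\pm$ keep their laws, and that $a_k^-$ is independent of $\mathcal P_k=(a_k^+,d_0,\dots,d_{k-1})$.

Suppose this holds at time $k$. Then $\xi_k^-+\xi_k^0+\nu_k$ is independent of $(\mathcal P_k,\phi_k^+)$, and by (12) it has the law of $a^-+\mu$. So $(a^-_{k+1},\mu_k,d_k)$ has the law of $(a^-,\mu,d)$ and is independent of $(\mathcal P_k,\phi_k^+)$. Since $a^-$ is independent of $(\mu,d)$, the vector $a^-_{k+1}$ is independent of $\mathcal P_{k+1}$. By (12), $a^+_{k+1}$ has the required law. This proves the claim.

It follows that the $d_k$ are independent $\mathcal N(0,I)$ vectors, and that $\phi_k=\phi_k^++\phi_k^-+\phi_k^0$ has the law of $\phi$. With $\lambda_k=a_k^++a_k^-$, we also have

$$
\lambda_{k+1}=\xi_k+\nu_k=\xi_k^++\mu_k+a_{k+1}^-,\qquad \mathbb E\,\lambda_{k+1}^TB_1d_k=\beta.
$$

Suppose that $x_k$ and $u_k$ are determined before draw 2 at time $k$, that $p_k$ is determined before draw 3, and that all three are square integrable. Then $\nu_k$ is independent of $(x_k,u_k,p_k)$, and $\phi_k^0$ is independent of $(x_k,u_k)$. Since $\mathcal B_2^T\phi_k^\pm=0$, equation (1) gives

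$$
\begin{aligned}
\mathbb E\big[\lambda_{k+1}^Tx_{k+1}+\zeta_k^Tq_k+\psi_k^Te_k\big]
&=\mathbb E\,\phi_k^T(\mathcal Ax_k+\mathcal B_0p_k+\mathcal B_2u_k)+\beta\\
&=\mathbb E\big[\lambda_k^Tx_k+v_k^Tp_k\big]+\beta.
\end{aligned}\tag{14}
$$

The control has dropped out of this identity.

Fix a large integer $T$. Run the process for $N=T^3$ steps, restarting it independently every $T$ steps, and set $d=0$ afterwards. Divide the horizon into $T$ *frames* of length $T^2$.

*Step 3: the uncertainty.* Fix $\theta\in(0,1)$ and one diagonal block of $\Delta$. In this step, $p_k,q_k,v_k,\zeta_k$ denote the parts belonging to that block. Write them as columns for a repeated scalar block and as rows for a full block.

In both cases the block acts as $p_k=\sum_tq_t\Theta(t,k)$, and its norm is that of $\Theta$. In both cases (13) gives

$$
\mathbb E\,\zeta_k\zeta_k^T\le V:=\mathbb E\,v_kv_k^T.
$$

In particular, the columns of $\zeta_k$ and $v_k$ lie in the range of $V$ almost surely.

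For consecutive frames $I$ and $I'$, and for $t\in I$ and $k\in I'$, define

$$
\Theta(t,k)=\theta\,T^{-2}\chi_k\,\zeta_t^TV^\dagger v_k.
$$

Here $\chi_k=1$ if

$$
\theta\sum_{t\in I}\zeta_t\zeta_t^T\le T^2V\quad\text{and}\quad\theta\sum_{t\in I',\,t\le k}v_tv_t^T\le T^2V,
$$

and $\chi_k=0$ otherwise. All other entries of $\Theta$ are zero.

The $(I,I')$ part of $\Theta$ is either zero or $\theta T^{-2}$ times a product of two matrices, each of norm at most $T/\sqrt\theta$. Different parts occupy disjoint rows and columns. Thus $\Theta$ is a strictly causal contraction.

Do this for every block. We obtain a random $\Delta\in\boldsymbol\Delta$ whose row $k$ depends only on $\phi_0,\dots,\phi_k$. The timing assumptions behind (14) then hold for every $K\in\mathcal K_R$. Admissibility gives

$$
\mathbb E\|(x,u,p,q,e)\|^2\le CN. \tag{15}
$$

Here and below, $C$ denotes constants independent of $T$ and $\theta$.

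A frame consists of $T$ independent runs. The frame averages of $\zeta_t\zeta_t^T$ and $v_tv_t^T$ therefore have variance $O(1/T)$. Since $\theta<1$, all the $\chi_k$ in $I'$ equal one with probability tending to one. The matrix

$$
\hat V=T^{-2}\sum_{k\in I'}\chi_kv_kv_k^T
$$

is bounded by $V/\theta$ and converges to $V$ in probability, hence in every moment.

By construction,

$$
\sum_{k\in I'}\operatorname{tr}(p_kv_k^T)-\sum_{t\in I}\operatorname{tr}(q_t\zeta_t^T)=\sum_{t\in I}\operatorname{tr}\big[q_t\zeta_t^TV^\dagger(\theta\hat V-V)\big].
$$

Sum this over pairs of consecutive frames. By Hölder's inequality and (15), the expected modulus of the sum is at most

$$
CN\big(\mathbb E\|\theta\hat V-V\|^4\big)^{1/4}\le CN\big(1-\theta+o(1)\big).
$$

In the first frame $p=0$. The unmatched terms $\operatorname{tr}(q_t\zeta_t^T)$ of the last frame contribute at most $C\sqrt{NT^2}=o(N)$.

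*Step 4: the lower bound.* Return to vector notation and sum (14) over $k<N$. The terms $\lambda^Tx$ telescope within each run. By (15) and the Cauchy–Schwarz inequality, the terms at the ends of the runs contribute $O(N/\sqrt T)$. Step 3 then gives

$$
\mathbb E\sum_{k<N}\psi_k^Te_k\ge N\big(\beta-C(1-\theta)-o(1)\big).
$$

Now use $|e|^2\ge2\psi^Te-|\psi|^2$ and (13). For any $\epsilon>0$, taking $\theta$ close to one and then $T$ large yields

$$
\mathbb E\sum_{k<N}|e_k|^2\ge N(\gamma_R^2-\epsilon).
$$

By (W2) and the law of large numbers, the event

$$
\{d\in\mathcal W_\epsilon,\ \ \|d\|^2\le(1+\epsilon)n_dN\}
$$

has probability tending to one. Its complement contributes $o(N)$ to the last expectation, because $\|e\|^2\le C\|d\|^2$ and $\mathbb E\|d\|^4=O(N^2)$. Hence some realization has $d\in\mathcal W_\epsilon$ and

$$
\frac{n_d}{\|d\|^2}\sum_{k<N}|e_k|^2\ge\frac{\gamma_R^2-2\epsilon}{1+\epsilon}. \tag{16}
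$$

It remains to use a single $\Delta$ for all $\epsilon$. The argument applies on a window starting at any time, with $d=0$ and a fixed strictly causal $\Delta$ before that window. Apply it on consecutive windows with $\epsilon=1,\frac12,\frac13,\dots$, and let $\Delta$ be the direct sum of the selected operators. By causality, later windows do not affect (16) on earlier ones. This $\Delta$ shows that $\mathcal J(K)\ge\gamma_R$. *Q.E.D.*

The controller (9) combines a robust static gain with a feedforward filter driven by the noise. Both are given by the formula in Lemma 2.

For a system without control input, Theorem 1 recovers Paganini's analysis theorem [3, 4]. We record the form needed in Section 5.

**Corollary 1.** *Let $\mathcal B_2=0$ and assume (A1). Then $\mathcal J=\gamma_R$. For each $\gamma>\mathcal J$, there are $X\in\mathcal D$ and a continuous $Y\ge0$ with $\int\operatorname{tr}Y<\gamma^2$ such that, at every frequency, the response to any complex $(p,d)$ satisfies $\Psi\le d^*Yd$.*

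*Proof:* The equality follows from parts (a) and (c). For the inequality, evaluate (3) in sinusoidal steady state and use (5). *Q.E.D.*

When the ranges of $B_0$ and $B_1$ overlap, the noise in (9) must be replaced by an estimate. For the matrices $A_d$ and $H=E^{-1}$ of Theorem 1(a), put

$$
\rho=\|H^{1/2}A_dH^{-1/2}\|<1,\qquad \kappa=\frac{1+\rho}{1-\rho}.
$$

**Theorem 2.** *Let $B_0$ and $B_1$ be arbitrary. For every solution of (6)–(8), there is an admissible finite-order LTI state feedback with*

$$
\mathcal J<2(1+\ln\kappa)\,\gamma.
$$

*Proof:* *Step 1: a majorant.* We first enlarge $Y$ to a weight that controls its own conjugate function. This is in the spirit of a lemma of Bourgain [18].

In (5), we have $|B_1d|_H\ge|x_d|_H-|A_dx_d|_H$. Hence $Y\le\kappa B_1^THB_1$. The function

$$
Z=Q^{-1/2}(\Sigma+Q-B_1^THB_1)Q^{-1/2}
$$

therefore satisfies $Z(\infty)=I$ and $0<\operatorname{Re}Z\le\kappa I$ for $|z|\ge1$.

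Define $\theta\in[0,1)$ by $1-\theta=1/(1+\ln\kappa)$. Using the principal power, put

$$
\sigma=\kappa^{1-\theta}Q^{1/2}Z^\theta Q^{1/2}.
$$

This function is analytic for $|z|\ge1$ and has real coefficients. On the circle, write $\sigma=S+jJ$ with $S$ and $J$ Hermitian.

We use two known properties of fractional powers, both trivial for $\theta=0$. First,

$$
Z^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty\big[I-t(tI+Z)^{-1}\big]t^{\theta-1}\,dt,
$$

and $\operatorname{Re}(M^{-1})\le(\operatorname{Re}M)^{-1}$ whenever $\operatorname{Re}M>0$. It follows that

$$
\operatorname{Re}Z^\theta\ge(\operatorname{Re}Z)^\theta\ge\kappa^{\theta-1}\operatorname{Re}Z,
$$

and so $S>Y$.

Second, $\pm J\le\tan(\pi\theta/2)S$; see [17]. Indeed, the functions $e^{\pm j\pi(1-\theta)/2}s^\theta$ have nonnegative real part on the right half-plane. By von Neumann's inequality, so do their values at $Z$.

Consequently,

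$$
Y':=\sigma S^{-1}\sigma^*=S+JS^{-1}J\le\sec^2(\pi\theta/2)\,S.
$$

We have $\int S=\kappa^{1-\theta}Q$, $\kappa^{1-\theta}<3$ and $\cos(\pi\theta/2)\ge1-\theta$. Therefore

$$
S>Y,\qquad \int\operatorname{tr}Y'<4(1+\ln\kappa)^2\gamma^2. \tag{17}
$$

Both inequalities are strict. After truncating its series, we may thus assume that $\sigma$ is a real polynomial in $z^{-1}$.

*Step 2: the estimate.* By (3), $\Psi$ is strictly concave in $p$ for fixed $(x,u)$. Completing the square gives

$$
\Psi=\ell(x,u)-|w|_R^2,\qquad w=p-p_*(x,u),
$$

where $R>0$, $\ell$ is quadratic and $p_*$ is linear. At time $k+1$ the controller knows the time-$k$ value of

$$
m=x^+-Ax-B_2u-B_0p_*(x,u)=B_0w+B_1d.
$$

Let the columns of $\begin{bmatrix}N_w\\ N_d\end{bmatrix}$ form a basis of $\ker[\,B_0\ \ B_1\,]$, and define

$$
\begin{bmatrix}\hat w\\ \hat d\end{bmatrix}=\begin{bmatrix}w\\ d\end{bmatrix}+\begin{bmatrix}N_w\\ N_d\end{bmatrix}t,\qquad
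t=-(N_w^TRN_w+N_d^T\sigma N_d)^{-1}(N_w^TRw+N_d^T\sigma d).
$$

The inverted matrix has positive definite real part for $|z|\ge1$, including at infinity. This filter is therefore causal and stable. It annihilates signals with values in $\ker[\,B_0\ \ B_1\,]$, so it can be driven by $m$ alone.

At each frequency, $N_w^TR\hat w+N_d^T\sigma\hat d=0$. Expanding $w=\hat w-N_wt$ gives

$$
|w|_R^2\ge|\hat w|_R^2+2\operatorname{Re}\,(\hat d-d)^*\sigma\hat d\ge|\hat w|_R^2+\hat d^*S\hat d-d^*Y'd. \tag{18}
$$

*Step 3: the loop.* Use (9) with $\hat d$ in place of $d$. Since $B_0\hat w+B_1\hat d=m$, the signals $(x,x_d,u)$ form a trajectory of the system in Theorem 1(a), driven by $\hat p=\hat w+p_*(x,u)$ and $\hat d$.

Sum (3) along this trajectory for $k\le N$. Apply (17) and (18) with $w$ truncated after time $N$, which by causality changes nothing up to that time. We obtain

$$
\sum_{k\le N}\big[\ell(x_k,u_k)+\epsilon_0|(x_p,x_d)_k|^2\big]\le\sum_{k\le N}|w_k|_R^2+\langle d,Y'd\rangle.
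$$

By (2), it follows that $\|e\|^2+\epsilon_0\|(x_p,x_d)\|^2\le\langle d,Y'd\rangle$. This bounds $x$ and $u$. It also bounds $p$, because $D_{00}$ is a strict contraction in the $X^{-1}$ norm. The controller is thus admissible, and (W1) and (17) complete the proof. *Q.E.D.*

## 4. Gain-Scheduling $\mathcal H_2$ Output-Feedback Control

A controller that contains a copy of $\Delta$ can compute $p$ and subtract its effect. No condition on the ranges of $B_0$ and $B_1$ is then needed. We assume:

**(A1′)** The LMIs (6) and (8) are feasible for some $\gamma$.

**(A2)** There are $L$, $P_f>0$ and $X_f\in\mathcal D$ such that $LD_{21}=B_1$ and

$$
\begin{bmatrix}A-LC_2&B_0-LD_{20}\\ C_0&D_{00}\end{bmatrix}
$$

is a strict contraction in the norm defined by $\operatorname{diag}\{P_f,X_f\}$.

Assumption (A2) says that the plant is in innovation form with a robustly stable predictor. It is an LMI with a linear equality constraint in $(P_f,X_f,P_fL)$.

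State feedback is a special case. Take $y_k=x_{k+1}-B_2u_k$, which is available at time $k+1$, and $L=I$. Then (A2) reduces to the usual well-posedness condition $D_{00}^TX_fD_{00}<X_f$.

**Theorem 3.** *Under (A1′) and (A2), the following are equivalent for $\gamma>0$.*

1. *Some admissible $K\in\mathcal K_S$ has $\mathcal J(K)<\gamma$.*
2. *The LMIs (6) and (8) are feasible.*
3. *Some admissible LFT output-feedback controller with $2n$ states, one copy of $\Delta$ and no feedthrough from $y$ has $\mathcal J<\gamma$.*

*Proof:* The implication $3\Rightarrow1$ is immediate.

For $1\Rightarrow2$, repeat the proof of Theorem 1(c) without (7). The multiplier $\phi^0$ is then zero. So $p_k$ and row $k$ of $\Delta$ are determined by the end of draw 1, and so is $u_k$ for every $K\in\mathcal K_S$. Identity (14) holds, and the rest of the proof is unchanged.

For $2\Rightarrow3$, apply Lemma 2 with

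$$
M=\operatorname{diag}\{P_-,X,I\},\quad R=\operatorname{diag}\{P_-,X\},\quad U_1\phi=(a,v),\quad U_2\phi=r.
$$

By (6), this gives $F$ and $F_0$ for which (10) is positive definite. The second application of Lemma 2 in the proof of Theorem 1(a) then gives $G$ and $A_d$ for which (3) holds. Take the controller

$$
\begin{aligned}
\iota&=L(y-C_2\hat x-D_{20}\hat p),\\
\hat x^+&=A\hat x+B_0\hat p+B_2u+\iota,\qquad x_d^+=A_dx_d+\iota,\\
u&=F(\hat x-x_d)+Gx_d+F_0\hat p,\\
\hat q&=C_0\hat x+D_{00}\hat p+D_{02}u,\qquad \hat p=\Delta\hat q.
\end{aligned}
$$

Since $LD_{21}=B_1$ and $\Delta$ is linear, the errors $\tilde x=x-\hat x$, $\tilde p=p-\hat p$ and $\tilde q=q-\hat q$ satisfy

$$
\tilde x^+=(A-LC_2)\tilde x+(B_0-LD_{20})\tilde p,\qquad \tilde q=C_0\tilde x+D_{00}\tilde p,\qquad \tilde p=\Delta\tilde q.
$$

By (A2), this system is well posed and robustly stable. The closed loop is its cascade with a loop satisfying (3). From zero initial states the errors vanish, so $\iota=B_1d$. Lemma 1 and (8) give admissibility and $\mathcal J<\gamma$. *Q.E.D.*

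The controller above has the form considered in [1], with twice as many states. Under (A2), neither more states, more copies of $\Delta$, nor nonlinear scheduling can lower the optimal level.

## 5. Illustrative Examples

### 5.1 Loss Caused by a Common Slack Variable

Let $x^+=\alpha x+d$ and $e=x$, with $0<\alpha<1$ and all other matrices zero. Theorem 1 gives the true value $\gamma_R^2=1/(1-\alpha^2)$.

After a Schur complement, the conditions of [1, Theorem 1] require a scalar $V$ such that both $P=P_-$ and $P=P_+$ satisfy

$$
P^2-V(2-V)P+\alpha^2V^2<0.
$$

This forces $0<V<2(1-\alpha)$ and

$$
P_+-P_-<V\sqrt{(2-V)^2-4\alpha^2}<4(1-\alpha)\sqrt{1-\alpha^2}.
$$

Every level $\gamma$ certified in this way therefore satisfies

$$
\frac{\gamma^2}{\gamma_R^2}>\frac{1+\alpha}{4\sqrt{1-\alpha^2}}.
$$

The right side diverges as $\alpha\to1$, which is the regime of fast sampling.

### 5.2 First-Order Plants with Hidden Noise

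Let $\epsilon>0$ be small, and put $\alpha=1+\epsilon$ and $g=1-\epsilon$. Consider two plants with one scalar block $\delta$:

$$
\text{(I)}\qquad x^+=\alpha x+p+d+u,\qquad q=e=(g/\alpha)\,u;
$$

$$
\text{(II)}\qquad x^+=p+d,\qquad q=gx,\qquad e=gx-u,\qquad y=p+d-\alpha x.
$$

Plant (I) violates the range condition of Theorem 1(b). For it we allow all finite-order LTI state feedbacks.

Plant (II) violates (A2), because its predictor has the pole $\alpha>1$. For it we allow all finite-order LFT controllers with finitely many copies of $\delta$ and no feedthrough from $y$.

In both cases we require the closed loop to pass the scaled small-gain test. Let $\gamma^*(\epsilon)$ be the infimum of $\mathcal J$ over these controllers.

**Theorem 4.** *For both plants,*

$$
\gamma^*(\epsilon)\asymp\epsilon^{-1/2}\ln(1/\epsilon)\qquad(\epsilon\to0).
$$

*Consequently, for every positive semialgebraic function $b$, the ratio $b(\epsilon)/\gamma^*(\epsilon)$ tends to $0$ or to $\infty$. In particular:*

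*(a) No fixed finite semidefinite program whose coefficients are semialgebraic in the plant data computes $\gamma^*$ within a constant factor.*

*(b) For any fixed bound on the numbers of controller states and copies of $\delta$, the best achievable norm exceeds $\gamma^*$ by an unbounded factor.*

*Proof:* Let

$$
\mathsf P(\omega)=\frac{\alpha^2-1}{|\alpha-e^{j\omega}|^2}
$$

be the Poisson kernel at $\alpha$. Since $|\alpha-e^{j\omega}|\asymp\epsilon+|\omega|$ on $[-\pi,\pi]$,

$$
\mathsf I:=\int\sqrt{\mathsf P}\asymp\sqrt\epsilon\,\ln(1/\epsilon).
$$

Call $f$ an *interpolant* if it is real rational, proper and stable, and $f(\alpha)=g$.

*Lower bound.* Take a controller with $\mathcal J<\gamma$, and apply Corollary 1 to its closed loop. We claim that there are an interpolant $f$ and a number $\lambda>0$ such that

$$
(1+\lambda)|f|^2|p+d|^2\le\lambda|p|^2+Y|d|^2 \tag{19}
$$

for all $p$, $d$ and all frequencies, with $\int Y<\gamma^2$.

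For (I), stability forces the transfer function from $p+d$ to $u$ to equal $-1$ at $z=\alpha$. Hence $q=e=-z^{-1}f\,(p+d)$ for an interpolant $f$. Then (19) holds with $\lambda=X^{-1}$.

For (II), let $(\hat p,\hat q)$ be the scheduling channel of the controller. Write the first row of $X^{-1}$ as $(\lambda,\lambda c^T)$. Set $\hat p=0$, and use

$$
|(q,\hat q)|^2_{X^{-1}}\ge\lambda|q+c^T\hat q|^2.
$$

The signals $u$ and $\hat q$ are stable, strictly causal filters of $y=(1-\alpha z^{-1})(p+d)$. Hence

$$
q+c^T\hat q=z^{-1}f_1(p+d),\qquad e=z^{-1}f_2(p+d)
$$

for interpolants $f_1$ and $f_2$. By convexity, $f=(\lambda f_1+f_2)/(1+\lambda)$ satisfies (19). This proves the claim.

Minimizing the right side of (19) for fixed $p+d$ shows that (19) is equivalent to

$$
|f|^{-2}\ge(1+1/\lambda)(1+\lambda/Y). \tag{20}
$$

The Poisson–Jensen inequality gives $\ln g\le\int\mathsf P\ln|f|$. For small $\epsilon$, therefore,

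$$
3\epsilon\ge-2\ln g\ge\ln(1+1/\lambda)+\int\mathsf P\ln(1+\lambda/Y).
$$

It follows that $\lambda\ge1/(4\epsilon)$ and $\int\mathsf P\,\lambda/(\lambda+Y)\le3\epsilon$. By the Cauchy–Schwarz inequality, $\mathsf I^2\le3\epsilon\int(1+Y/\lambda)$. Thus

$$
\gamma^2>\int Y\ge\frac1{4\epsilon}\Big(\frac{\mathsf I^2}{3\epsilon}-1\Big)\asymp\frac{\ln^2(1/\epsilon)}{\epsilon}.
$$

*Upper bound.* Put $\lambda=2/\epsilon$ and $Y=\lambda\,\mathsf I\sqrt{\mathsf P}/\epsilon$. Then

$$
\int\mathsf P\,\lambda/Y=\epsilon,\qquad \int Y=2\,\mathsf I^2/\epsilon^2.
$$

Let $f_0$ be the real outer function that gives equality in (20). It is analytic and nonzero for $|z|\ge1$, and

$$
-2\ln|f_0(\alpha)|\le3\epsilon/2<-2\ln g.
$$

So $|f_0(\alpha)|>g$. Truncating the series of $f_0$ and rescaling gives an interpolant $f$ that is a polynomial in $z^{-1}$ and satisfies (20).

For (I), put

$$
T_u=-(\alpha/g)z^{-1}f,\qquad T_x=\frac{1+T_u}{z-\alpha}.
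$$

Both are stable. The feedback $u=(T_u/T_x)x$ is proper and internally stabilizing, and it gives $q=e=-z^{-1}f\,(p+d)$.

For (II), put $\Phi=z^{-1}(g-f)/(1-\alpha z^{-1})$, which is a strictly causal polynomial in $z^{-1}$. Use

$$
u=\hat q=gz^{-1}\hat p+\Phi\big[y-(1-\alpha z^{-1})\hat p\big],\qquad \hat p=\delta\hat q.
$$

Then $e=q-\hat q=z^{-1}f\,(p-\hat p+d)$ and $p-\hat p=\delta e$.

Since $|f|<1$ and $g<1$, both closed loops pass the scaled small-gain test. In both, (19) gives $\|e\|^2\le\langle d,Yd\rangle$. By (W1),

$$
\mathcal J^2\le2\,\mathsf I^2/\epsilon^2\asymp\epsilon^{-1}\ln^2(1/\epsilon).
$$

*Consequences.* A positive semialgebraic function is asymptotic to $c\,\epsilon^{\tau}$ for some $c>0$ and rational $\tau$ [19]. Its ratio to $\gamma^*$ therefore tends to $0$ or $\infty$.

By the Tarski–Seidenberg theorem, the value of the program in (a) is semialgebraic. By Corollary 1, the norm in (b) is an infimum over finitely many real variables subject to polynomial inequalities. It is thus semialgebraic where finite, and it is at least $\gamma^*$. *Q.E.D.*

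Plant (I) also shows that the logarithm in Theorem 2 has the right order for LTI state feedback. For this plant, (6) and (7) read

$$
(\alpha^2-1)P_\pm<\frac{\alpha^2X}{g^2(1+X)}-X,\qquad P_->X.
$$

The admissible gap $P_+-P_-$ is largest at $1+X=1/g$. This gives

$$
\gamma_R=\frac{g\sqrt{\alpha^2-1}}{\alpha\,\epsilon}\sim\sqrt{2/\epsilon},
$$

so $\gamma^*/\gamma_R\asymp\ln(1/\epsilon)$. The infimum of $\kappa$ over solutions at level $2\gamma_R$ is semialgebraic in $\epsilon$. Such solutions can therefore be chosen with $\ln\kappa=O(\ln(1/\epsilon))$. For them, every stabilizing LTI state feedback loses at least a constant multiple of $1+\ln\kappa$.

## 6. Conclusion

For stabilizable LFT plants with recoverable noise, set-based robust $\mathcal H_2$ synthesis has an exact LMI solution of plant size. The two Lyapunov matrices may be designed with separate gains, and one noise filter reconciles them. Robust and gain-scheduled designs differ by the single inequality (7). For state feedback with hidden noise, the same LMIs remain accurate up to a logarithmic factor, and no fixed finite LMI gives the LTI optimum within a constant factor.

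The necessity results rely on uncertainty with memory. For memoryless real parameters, the conditions are only sufficient. We have not solved gain-scheduled output feedback without (A2). Theorem 4 excludes an exact finite LMI for LFT controllers in that setting, and it remains open whether an analogue of Theorem 2 holds there.
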